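\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Vs}{V_{\mathrm{s}}}
\newcommand{\Vr}{V_{\mathrm{r}}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\rem}{\medskip\noindent\textbf{\textit{Remark:}} }

\title{A convergence rate for non-smooth, non-convex minimization\\ using a cyclic discrete gradient scheme}
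\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ringholm, Lazi\'c and Sch\"onlieb proved a convergence rate for the Itoh--Abe discrete gradient method on non-convex problems with Lipschitz continuous gradients. We remove the smoothness hypothesis. The original scheme can then stall, so we let each coordinate stop at a random point of its step. The resulting scheme is still cyclic and derivative-free, and the energy does not increase for any time step. We prove a rate of convergence toward Goldstein stationarity for every coercive, locally Lipschitz energy, without convexity or separability. For smooth energies the estimate reduces to the earlier one, including its form for sparsely connected unknowns. For non-smooth energies, $(\delta,\varepsilon)$-stationarity takes $\mathcal{O}(\delta^{-1}\varepsilon^{-3}\log(1/\varepsilon))$ sweeps. In imaging problems this number is independent of the image size when accuracy is measured per pixel. The scalar equations can be replaced by logarithmically many function evaluations each.
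\end{abstract}

\section{Introduction}

An energy $V:\R^n\to\R$ decreases along its gradient flow
\begin{align}
\dot{\bu}(t)=-\nabla V(\bu(t)), \label{eq:flow}
\end{align}
and discrete gradient methods are integrators of \eqref{eq:flow} that keep this property for every time step $\tau>0$. They were brought to image analysis in \cite{Grimm}. The method of Itoh and Abe \cite{ItohAbe} is particularly convenient there, since a time step is one sweep through the coordinates and uses only values of $V$.

Ringholm, Lazi\'c and Sch\"onlieb \cite[Theorem 1 and Lemma 1]{RLS} established a rate for this method without assuming convexity. If $V$ is coercive and each partial derivative is $L_{\max}$-Lipschitz, their estimate for a fixed time step reads
\begin{align}
\min_{1\le l\le k}\|\nabla V(\bu^l)\|^2\le\nu\,\frac{\Delta}{k},\qquad \nu=2\Big(\frac1\tau+\tau NL_{\max}^2\Big),\qquad \Delta=V(\bu^0)-\inf V. \label{eq:old}
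\end{align}
Here $N=n$ in general, and $N=(2R+1)^2$ for an image whose pixels interact within a dependency radius $R$. Sharper constants and a version with random directions are given in \cite{Ehrhardt}. For explicit cyclic coordinate descent, a logarithmic dependence on $n$ is obtained in \cite{CheungCole}, and non-convex problems with a separable non-smooth term are treated in \cite{Cai}. In all these results, the part of $V$ that couples the unknowns has a Lipschitz continuous gradient.

Total variation and its non-convex relatives violate this hypothesis, and smoothing them makes $L_{\max}$ large. Some experiments in \cite{RLS} nevertheless use unsmoothed total variation, and convergence for non-differentiable energies is one of the two main questions left open there. The closest answer known to us is due to Riis, Ehrhardt, Quispel and Sch\"onlieb \cite{Riis}. They replace the coordinate directions by a dense set of directions and prove that accumulation points are Clarke stationary. This gives no rate, and general directions lose the low cost of coordinate updates in sparse problems. Randomized coordinate subgradient methods do have rates \cite{Zhao}, but they assume weak convexity and are not monotone.

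For a general Lipschitz function, no algorithm can guarantee a small subgradient at a single point in bounded time \cite{Zhang}. The standard target is instead Goldstein's \cite{Goldstein}: a point is $(\delta,\varepsilon)$-stationary if some convex combination of gradients within distance $\delta$ has norm at most $\varepsilon$. The best known dimension-free bound is $\mathcal{O}(\delta^{-1}\varepsilon^{-3})$ gradient evaluations \cite{Zhang,Davis,Cutkosky}. With function values only, $\mathcal{O}(n\delta^{-1}\varepsilon^{-3})$ evaluations suffice \cite{KS}.

In the following, we extend \eqref{eq:old} to this setting. Our scheme performs $m\ge2$ cyclic sweeps per time step and stops each coordinate at a random point of its step. Let $g_\delta(\bu)$ be the least $\varepsilon$ for which $\bu$ is $(\delta,\varepsilon)$-stationary. Suppose that $V$ is a smooth function as above plus an arbitrary Lipschitz term, whose gradient varies by at most $J$ along coordinate lines. Theorem~\ref{thm:main} shows that, with probability at least $1-e^{-k/8}$,
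\begin{align*}
\min_{0\le l<k}g_\delta(\bu^l)^2\le C\Big(\nu\,\frac{\Delta}{k}+\frac{NnJ^2\Lambda}{m}\Big),\qquad \delta^2=\frac{8\tau\Delta}{k},
\end{align*}
where $C$ is a numerical constant and $\Lambda$ is a logarithm. The case $J=0$, $m=2$ recovers \eqref{eq:old} up to a numerical factor. The case $L_{\max}=0$ covers all coercive, locally Lipschitz energies.

To our knowledge, this is the first rate for a discrete gradient method, or for a monotone cyclic coordinate method, on this class. It also gives Clarke stationarity of accumulation points with the coordinate directions alone. The powers of $\delta$ and $\varepsilon$ equal those in \cite{Zhang,KS}. For sparse imaging energies, the resulting bound on the work is smaller than that of \cite{KS} by a factor $n$, up to logarithms. We do not improve the constant $\nu$ in the smooth case.

Several tools come from sampling. Moving to a uniform point of a chord is the hit-and-run step \cite{Turchin,Smith}, which has been applied to sublevel sets in global optimization \cite{Zabinsky}. The procedure that replaces root finding is the shrinkage method of Neal \cite{Neal}. The proof combines the coordinatewise comparison in \cite{RLS} with a splitting into forward and backward martingales, an idea due to Lyons and Zheng \cite{LyonsZheng}.

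Section~\ref{sec:dg} explains why the original scheme must be changed, states the algorithm and proves the rate. Section~\ref{sec:cost} counts function evaluations, for both sparsely and densely connected unknowns. Section~\ref{sec:end} lists the remaining questions.

\section{Discrete gradient methods without differentiability}\label{sec:dg}

Throughout, $V$ is locally Lipschitz and bounded from below, and $\|\cdot\|$ is the Euclidean norm. By Rademacher's theorem, $\nabla V$ exists almost everywhere.

\begin{definition}
For $\delta>0$, let $\partial_\delta V(\bu)$ be the closed convex hull of the gradients $\nabla V(\bx)$ at the points of differentiability with $\|\bx-\bu\|<\delta$. We write
\begin{align*}
g_\delta(\bu)=\min\{\|\mathbf{p}\|:\mathbf{p}\in\partial_\delta V(\bu)\}.
\end{align*}
\end{definition}

As $\delta\to0$, the sets $\partial_\delta V(\bu)$ decrease to the Clarke subdifferential $\partial V(\bu)$. If $\nabla V$ is $L$-Lipschitz, then $\|\nabla V(\bu)\|\le g_\delta(\bu)+L\delta$.

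An \emph{ordinary Itoh--Abe sweep} from $\bu$ starts at $\bz_0=\bu$ and sets $\bz_j=\bz_{j-1}+\beta_j\be_j$ for $j=1,\dots,n$. Here $\beta_j$ solves
\begin{align}
V(\bz_{j-1}+\beta\be_j)-V(\bz_{j-1})+\beta^2/\tau=0, \label{eq:IA}
\end{align}
and a nonzero root is taken when there is one. It is well known that coordinate methods can be trapped on a kink. The next example, a total variation problem with two pixels, shows that the ordinary scheme fails even from an open set of starting points.

\begin{proposition}\label{prop:stall}
Let $V(\bu)=|u_1-u_2|+\frac13(|u_1|+|u_2|)$ and $1<u_1^0<u_2^0<u_1^0+\frac23\tau_{\min}$. Ordinary sweeps with any time steps $\tau_k\ge\tau_{\min}$ satisfy $g_\delta(\bu^k)\ge\sqrt2/3$ for all $k$ and all $\delta\le1$.
\end{proposition}

\begin{proof}
Suppose that both coordinates exceed $1$, and that the one to be updated is the smaller by a gap $\gamma\in(0,\frac23\tau_{\min})$. The left side of \eqref{eq:IA} is strictly convex in $\beta$. It vanishes at $0$, is negative at $\gamma$ and is positive at $\frac32\gamma$. Its nonzero root therefore lies in $(\gamma,\frac32\gamma)$. After the update the other coordinate is the smaller, by a gap below $\gamma/2$. By induction, no coordinate ever decreases. Since $\partial_1V+\partial_2V=\frac23$ in the positive quadrant, the claim follows.
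\end{proof}

\subsection{The algorithm}

For a time step starting at $\bu$, put
\begin{align*}
W(\bx)=V(\bx)+\|\bx-\bu\|^2/\tau .
\end{align*}
Equation \eqref{eq:IA} says that $W(\bz_j)=W(\bz_{j-1})$. Thus an ordinary sweep moves on the level set $\{W=V(\bu)\}$, which is the set where the dissipation law $V(\bx)-V(\bu)=-\|\bx-\bu\|^2/\tau$ holds.

A \emph{chord} at level $c$ is a connected component of the intersection of $\{W<c\}$ with a line. The ends $\by^\pm$ of a chord parallel to $\be_j$ satisfy $W(\by^+)=W(\by^-)$, that is,
\begin{align*}
\frac{V(\by^+)-V(\by^-)}{y_j^+-y_j^-}=-\frac{y_j^++y_j^--2u_j}{\tau}.
\end{align*}
When one end has $j$th coordinate $u_j$, this is the Itoh--Abe equation. We stop at a uniformly distributed point of the chord instead of crossing it, and we repeat the sweep before moving $\bu$. We also raise the level by a small allowance $\zeta$ at each update, so that no chord is degenerate.

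\begin{algorithm}[DG-CHORD]\label{alg:chord}\leavevmode
\begin{algorithmic}
\STATE Fix $\tau>0$, $\zeta>0$, an integer $m\ge2$ and $\bu^0\in\R^n$.
\FOR{$k=0,1,2,\dots$}
\STATE $W=V+\|\cdot-\bu^k\|^2/\tau$, \quad $\bx_0=\bu^k$
\FOR{$t=1,\dots,mn$}
\STATE $j=j(t)=1+((t-1)\bmod n)$, \quad $c_t=V(\bu^k)+t\zeta$
\STATE Find the roots $\beta^-<0<\beta^+$ of $W(\bx_{t-1}+\beta\be_j)=c_t$ nearest to $0$
\STATE $\by_t^\pm=\bx_{t-1}+\beta^\pm\be_j$
\STATE Draw $\bx_t$ uniformly from the open segment between $\by_t^-$ and $\by_t^+$
\ENDFOR
\STATE Let $\by$ have the least energy $V$ among $\bu^k$ and all the $\by_t^\pm$
\STATE Take $\bu^{k+1}=\by$, or any point with $V(\bu^{k+1})\le V(\by)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The roots exist because $W(\bx_{t-1})<c_t$ and $W$ is continuous and coercive. For all choices of the parameters we have $V(\bu^{k+1})\le V(\bu^k)$, and
\begin{align}
V(\bu^{k+1})-V(\bu^k)\le-\frac1\tau\max_{t,\pm}\|\by_t^\pm-\bu^k\|^2+mn\zeta. \label{eq:dissip}
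\end{align}

\subsection{Convergence}

The following assumption refers to a radius $\delta>0$. Let $U$ be the set of points at distance less than $\delta$ from $\{V\le V(\bu^0)\}$.

\begin{assumption}\label{ass}
We have $V=\Vs+\Vr$, where $\Vs$ is $\mathcal{C}^1$, $\Vr$ is locally Lipschitz, and:
\begin{enumerate}
\item[(a)] $|\partial_j\Vs(\bx)-\partial_j\Vs(\by)|\le L_{\max}\|\bx-\by\|$ for all $j$ and $\bx,\by\in U$.
\item[(b)] $\|\nabla\Vr(\bx)-\nabla\Vr(\by)\|\le J$ whenever $\bx,\by\in U$ are points of differentiability that differ in one coordinate.
\item[(c)] $|\partial_jV|\le G$ for all $j$ at the points of differentiability in $U$.
\item[(d)] The increments of $\Vs$ and $\Vr$ in the direction $\be_j$ depend only on the coordinates in a set $\Nb_j\ni j$. These sets satisfy $|\Nb_j|\le N$, and $i\in\Nb_j$ if and only if $j\in\Nb_i$.
\end{enumerate}
\end{assumption}

Condition (d) always holds with $N=n$. It holds with $N=(2R+1)^2$ if both terms have dependency radius $R$. Every coercive, locally Lipschitz $V$ satisfies the assumption for every $\delta$, with $\Vs=0$ and $L_{\max}=0$. The hypotheses of \cite{RLS} give the case $\Vr=0$, $J=0$. The constant $G$ will enter only through
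\begin{align*}
\Lambda=\ln\Big(4+\frac{9\delta}{h\sqrt n}\Big),\qquad\text{where}\quad \frac1h=\frac G\zeta+\frac1{\sqrt{\tau\zeta}}.
\end{align*}

We first study one time step, conditionally on its starting point $\bu=\bu^k$. Let $B\subset U$ be the open ball of radius $\delta$ about $\bu$. Update $t$ \emph{escapes} if one of $\by_t^\pm$ lies outside $B$. Let $A_t$ be the event that none of the first $t$ updates escapes, and let $A=A_{mn}$. By \eqref{eq:dissip}, an escape lowers the energy by at least $\delta^2/\tau-mn\zeta$, so our task is to bound $\Prob(A)$.

Write $\Sigma_t$ for the chord used in update $t$. Let $K_t(\bx;\dd\Sigma,\dd\bx')$ be the law of $(\Sigma_t,\bx_t)$ given $\bx_{t-1}=\bx$, restricted to the event that this update does not escape. Its total mass is at most $1$. We set $K_t(\bx;\cdot)=0$ unless $\bx\in B$ and $W(\bx)<c_t$. Only two properties of these kernels are needed.
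\begin{enumerate}
\item[(P1)] The set $\Sigma\subset B$ contains $\bx$ and is a union of chords at level $c_t$ on the line of the update. Given $\Sigma$, the point $\bx'$ is uniform on $\Sigma$.
\item[(P2)] The measure $\dd\bx\,K_t(\bx;\dd\Sigma,\dd\bx')$ is unchanged when $\bx$ and $\bx'$ are exchanged.
\end{enumerate}
For Algorithm~\ref{alg:chord}, (P1) holds by construction. For (P2), apply Fubini's theorem to the lines parallel to $\be_j$. On each chord with both ends in $B$, the measure is $\dd x_j\,\dd x_j'/|\Sigma|$, which is symmetric.

The first lemma says that a path which does not escape may be read backward, at the price of a ratio of volumes.

\begin{lemma}\label{lem:reverse}
Assume (c), (P1) and (P2), and let the first $n$ updates use $\be_1,\dots,\be_n$. On $A$, the points $\bx_n,\dots,\bx_{mn}$ almost surely avoid any given null set. Moreover, let $f_t\ge0$, $n<t\le mn$, be measurable functions with
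\begin{align}
\int f_t(\bx,\Sigma,\bx')\,K_t(\bx;\dd\Sigma,\dd\bx')\le1\quad\text{for almost every }\bx. \label{eq:norm}
\end{align}
Then
\begin{align}
\E\Big[1_A\prod_{t=n+1}^{mn}f_t(\bx_{t-1},\Sigma_t,\bx_t)\Big]&\le1, \label{eq:forward}\\
\E\Big[1_A\prod_{t=n+1}^{mn}f_t(\bx_t,\Sigma_t,\bx_{t-1})\Big]&\le\tfrac14e^{n\Lambda}. \label{eq:backward}
\end{align}
\end{lemma}

\begin{proof}
The definition of $h$ gives $Gh+h^2/\tau\le\zeta$. Before update $j\le n$, the $j$th coordinate still equals $u_j$. If $|\beta|<h$ and $\bx_{j-1}+\beta\be_j\in\overline B$, it follows that
\begin{align*}
W(\bx_{j-1}+\beta\be_j)\le W(\bx_{j-1})+G|\beta|+\beta^2/\tau<c_j.
\end{align*}
Hence $|\Sigma_j|\ge2h$ on $A_j$. The first sweep draws each coordinate once, so the law of $\bx_n$ restricted to $A_n$ has a density bounded by $(2h)^{-n}$.

For $t\ge n$, define a measure on $B$ by
\begin{align*}
\rho_t(D)=\E\Big[1_{A_t}\,1_D(\bx_t)\prod_{i=n+1}^{t}f_i(\bx_i,\Sigma_i,\bx_{i-1})\Big].
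\end{align*}
If $\rho_{t-1}$ has density at most $(2h)^{-n}$, then (P2) and \eqref{eq:norm} give
\begin{align*}
\rho_t(D)&\le(2h)^{-n}\int 1_D(\bx')f_t(\bx',\Sigma,\bx)\,\dd\bx\,K_t(\bx;\dd\Sigma,\dd\bx')\\
&=(2h)^{-n}\int 1_D(\bx)f_t(\bx,\Sigma,\bx')\,\dd\bx\,K_t(\bx;\dd\Sigma,\dd\bx')\le(2h)^{-n}|D|.
\end{align*}
By induction, every $\rho_t$ obeys this bound. Since $|B|\le(2\pi e/n)^{n/2}\delta^n$ and $2\sqrt{2\pi e}<9$, we obtain
\begin{align*}
\rho_{mn}(B)\le\Big(\frac{9\delta}{4h\sqrt n}\Big)^n\le\tfrac14e^{n\Lambda},
\end{align*}
which is \eqref{eq:backward}.

The choice $f_t\equiv1$ shows that the law of $\bx_t$ on $A_t$ is absolutely continuous for $t\ge n$. This proves the statement about null sets. In particular, the exceptional points in \eqref{eq:norm} are almost surely not visited. Conditioning successively from the last update to the first now gives \eqref{eq:forward}.
\end{proof}

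The proof in \cite{RLS} compares $\partial_jV$ at the end of a sweep with its mean over the $j$th step. For $\Vr$, this difference need not be small, however short the steps are. We show that it is small on average over many sweeps.

\begin{lemma}\label{lem:escape}
Let Assumption~\ref{ass} hold, and let the updates be cyclic and satisfy (P1) and (P2). If
\begin{align*}
g_\delta(\bu)>\varepsilon_*:=\Big(\frac6\tau+4\sqrt N L_{\max}\Big)\delta+3J\sqrt{\frac{Nn\Lambda}{m}},
\end{align*}
then $\Prob(A)\le\frac12$.
\end{lemma}

\begin{proof}
Let $\bv$ be the unit vector in the direction of the least-norm element of $\partial_\delta V(\bu)$. Then $\langle\bv,\nabla V\rangle\ge g_\delta(\bu)$ wherever the gradient exists in $B$, and therefore
\begin{align}
\langle\bv,\nabla W(\bx)\rangle\ge g_\delta(\bu)-2\delta/\tau\qquad\text{for almost every }\bx\in B. \label{eq:drift}
\end{align}
Define
\begin{align*}
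\phi_i=\sum_{j\in\Nb_i,\ j<i}v_j\,\partial_j\Vr,\qquad \psi_i=v_i\,\partial_iW+\phi_i .
\end{align*}

\emph{One sweep.} We work on $A$ and consider any sweep but the first, with points $\bz_0,\dots,\bz_n$. By Lemma~\ref{lem:reverse}, these are almost surely points of differentiability. The points $\bz_n$ and $\bz_j$ have the same $j$th coordinate, so (d) gives
\begin{align*}
\partial_jW(\bz_n)=\partial_jW(\bz_j)+\partial_j\Vs(\bz_n)-\partial_j\Vs(\bz_j)+\sum_{i\in\Nb_j,\ i>j}\big(\partial_j\Vr(\bz_i)-\partial_j\Vr(\bz_{i-1})\big).
\end{align*}
Multiplying by $v_j$ and summing, we get
\begin{align}
\langle\bv,\nabla W(\bz_n)\rangle=\sum_{j=1}^nv_j\big(\partial_j\Vs(\bz_n)-\partial_j\Vs(\bz_j)\big)+\sum_{i=1}^n\big(\psi_i(\bz_i)-\phi_i(\bz_{i-1})\big). \label{eq:sweep}
\end{align}

The first sum is estimated as in \cite{RLS}. A subscript $\Nb_j$ denotes restriction to the coordinates in $\Nb_j$. Resetting the other coordinates to those of $\bu$ keeps a point in $B$ and does not change $\partial_j\Vs$. By (a) and the Cauchy--Schwarz inequality, the first sum is therefore at most
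\begin{align}
L_{\max}\sum_j|v_j|\,\|(\bz_n-\bz_0)_{\Nb_j}\|\le\sqrt NL_{\max}\|\bz_n-\bz_0\|\le2\sqrt NL_{\max}\delta. \label{eq:smooth}
\end{align}

\emph{Centering.} Let $[f]_\Sigma$ denote the mean of $f$ over $\Sigma$. On almost every line parallel to $\be_i$, the gradient of $W$ exists almost everywhere. The function $W$ is absolutely continuous on that line and takes equal values at the two ends of a chord. Hence
\begin{align}
[\partial_iW]_\Sigma=0,\qquad\text{and so}\qquad[\psi_i]_\Sigma=[\phi_i]_\Sigma. \label{eq:mean}
\end{align}
Put $M=m-1$ and
\begin{align*}
S_+=\sum_{t=n+1}^{mn}\big(\psi_{j(t)}(\bx_t)-[\psi_{j(t)}]_{\Sigma_t}\big),\qquad
S_-=\sum_{t=n+1}^{mn}\big([\phi_{j(t)}]_{\Sigma_t}-\phi_{j(t)}(\bx_{t-1})\big).
\end{align*}
We add \eqref{eq:sweep} over the last $M$ sweeps and use \eqref{eq:drift}, \eqref{eq:smooth} and \eqref{eq:mean}. Almost surely on $A$,
\begin{align}
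g_\delta(\bu)\le\frac{2\delta}\tau+2\sqrt NL_{\max}\delta+\frac{S_++S_-}{M}. \label{eq:key}
\end{align}

\emph{Concentration.} A line parallel to $\be_i$ meets $B$ in a segment of length at most $2\delta$. By (a) and (b), the values of $\phi_i$ and $\psi_i$ on this segment lie in intervals of lengths
\begin{align*}
a_i=J\|\bv_{\Nb_i}\|\qquad\text{and}\qquad b_i=a_i+2\delta(L_{\max}+2/\tau)|v_i|,
\end{align*}
respectively. Each index belongs to at most $N$ of the sets $\Nb_i$, so
\begin{align*}
\sum_ia_i^2\le NJ^2,\qquad\Big(\sum_ib_i^2\Big)^{1/2}\le b:=\sqrt NJ+2\delta(L_{\max}+2/\tau).
\end{align*}
Hoeffding's lemma \cite{Hoeffding} states that $\E e^{\lambda X}\le e^{\lambda^2r^2/8}$ if $X$ has mean zero and takes values in an interval of length $r$. By (P1), for every $\lambda>0$ and with $i=j(t)$, both functions
\begin{align*}
\exp\big(\lambda(\psi_i(\bx')-[\psi_i]_\Sigma)-\lambda^2b_i^2/8\big),\qquad
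\exp\big(\lambda([\phi_i]_\Sigma-\phi_i(\bx'))-\lambda^2a_i^2/8\big)
\end{align*}
thus satisfy \eqref{eq:norm}. Applying \eqref{eq:forward} to the first and \eqref{eq:backward} to the second gives
\begin{align*}
\E\big[1_Ae^{\lambda S_+}\big]\le e^{\lambda^2Mb^2/8},\qquad
\E\big[1_Ae^{\lambda S_-}\big]\le\tfrac14e^{n\Lambda+\lambda^2MNJ^2/8}.
\end{align*}
We use Markov's inequality and optimize over $\lambda$, letting $\lambda\to\infty$ in the second bound if $J=0$. This yields
\begin{align*}
\Prob\big(A,\ S_+>b\sqrt M\big)\le e^{-2}<\tfrac14,\qquad
\Prob\big(A,\ S_->J\sqrt{MNn\Lambda/2}\big)\le\tfrac14 .
\end{align*}
If $\Prob(A)>\frac12$, then with positive probability $A$ occurs and neither of these two events does. In that case \eqref{eq:key} gives
\begin{align*}
g_\delta(\bu)\le\frac{2\delta}\tau+2\sqrt NL_{\max}\delta+\frac b{\sqrt M}+J\sqrt{\frac{Nn\Lambda}{2M}}\le\varepsilon_*,
\end{align*}
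where we used $M\ge m/2\ge1$ and $n\Lambda\ge\ln4$. This contradicts the hypothesis.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold for a radius $\delta$ with $\delta^2\ge2\tau mn\zeta$, and let $k\ge8\tau\Delta/\delta^2$ be a positive integer. With probability at least $1-e^{-k/8}$, the iterates of Algorithm~\ref{alg:chord} satisfy
\begin{align*}
\min_{0\le l<k}g_\delta(\bu^l)\le\Big(\frac6\tau+4\sqrt NL_{\max}\Big)\delta+3J\sqrt{\frac{Nn\Lambda}m}.
\end{align*}
\end{theorem}

\begin{proof}
A time step containing an escape lowers $V$ by at least $\delta^2/(2\tau)$, and no time step raises $V$. Hence at most $2\tau\Delta/\delta^2\le k/4$ time steps contain an escape.

Let $\chi_l=1$ if time step $l$ contains an escape or $g_\delta(\bu^l)\le\varepsilon_*$, and let $\chi_l=0$ otherwise. By Lemma~\ref{lem:escape}, the conditional mean of $\chi_l$ given the past is at least $\frac12$. If the conclusion fails, then $\sum_{l<k}\chi_l\le k/4$. By the Azuma--Hoeffding inequality, this has probability at most $\exp(-2(k/4)^2/k)=e^{-k/8}$.
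\end{proof}

\rem Under the hypotheses of \cite{RLS}, take $J=0$, $m=2$, $\delta^2=8\tau\Delta/k$ and $\zeta\le2\Delta/(nk)$. The gradient is $\sqrt NL_{\max}$-Lipschitz, so the theorem gives
\begin{align*}
\min_{0\le l<k}\|\nabla V(\bu^l)\|^2\le\Big(\frac6\tau+5\sqrt NL_{\max}\Big)^2\frac{8\tau\Delta}k\le288\,\nu\,\frac\Delta k .
\end{align*}
The last line of Algorithm~\ref{alg:chord} also allows each time step to end with an ordinary sweep from $\by$. The inequality $\|\nabla V(\bu^{l+1})\|^2\le\nu(V(\bu^l)-V(\bu^{l+1}))$ of \cite{RLS} then remains valid for smooth $V$. With this choice, \eqref{eq:old} holds with certainty and with its original constant.

\rem Let a target $(\delta,\varepsilon)$ be given, with $\delta\varepsilon\le\Delta$ and $12\sqrt NL_{\max}\delta\le\varepsilon$. The second condition is empty when $L_{\max}=0$. Put $\kappa=NnJ^2/\varepsilon^2$ and choose
\begin{align*}
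\tau=\frac{18\delta}\varepsilon,\qquad\zeta=\frac{\delta\varepsilon}{36mn},\qquad k=\Big\lceil\frac{144\Delta}{\delta\varepsilon}\Big\rceil,\qquad m\ge\max\{2,81\kappa\Lambda\}.
\end{align*}
Then $\varepsilon_*\le\varepsilon$ and $\Lambda=\ln(4+324m\sqrt nG/\varepsilon+9\sqrt{2m})$. With the least admissible $m$, the total number of sweeps is
\begin{align}
km=\mathcal{O}\bigg(\frac\Delta{\delta\varepsilon}+\frac{NnJ^2\Delta}{\delta\varepsilon^3}\ln\Big(2+\kappa+\frac{\sqrt nG}\varepsilon\Big)\bigg), \label{eq:sweeps}
\end{align}
with a numerical implied constant.

\medskip
The next theorem obtains the conclusion of \cite{Riis} from the coordinate directions alone. No constant of $V$ has to be known.

\begin{theorem}\label{thm:clarke}
Let $V$ be coercive and locally Lipschitz, and let $\tau>0$. Run Algorithm~\ref{alg:chord} with $m=k+2$ and $\zeta=(k+2)^{-2}$ in time step $k$. Almost surely, every accumulation point $\bu^*$ of the iterates satisfies $0\in\partial V(\bu^*)$.
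\end{theorem}

\begin{proof}
Fix $\delta>0$ and use Assumption~\ref{ass} with $\Vs=0$. As $k\to\infty$, both $mn\zeta$ and $\Lambda/m$ tend to zero. From some deterministic index on, we therefore have $\varepsilon_*\le7\delta/\tau$ and $mn\zeta\le\delta^2/(2\tau)$. By Lemma~\ref{lem:escape}, each later step with $g_\delta(\bu^k)>7\delta/\tau$ lowers $V$ by at least $\delta^2/(4\tau)$ in conditional expectation. Since $V$ is bounded from below, the number of such steps has finite expectation and is almost surely finite.

This holds simultaneously for all rational $\delta>0$. If $\|\bu^k-\bu^*\|<\delta$, then $\partial_\delta V(\bu^k)\subset\partial_{2\delta}V(\bu^*)$. Thus $g_{2\delta}(\bu^*)\le7\delta/\tau$ for every accumulation point and every rational $\delta$. The compact sets $\partial_{2\delta}V(\bu^*)$ decrease to $\partial V(\bu^*)$, so this set contains $0$.
\end{proof}

\section{Complexity of the algorithm}\label{sec:cost}

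\subsection{Avoiding exact solution of the scalar equations}

Like \eqref{eq:old}, Theorem~\ref{thm:main} assumes that scalar equations are solved exactly. The nearest roots are easy to find when $W$ is convex along coordinate lines, but not for a general Lipschitz function. Neal's shrinkage procedure \cite{Neal} makes them unnecessary. We state it for a unit direction $\bd$; in a cyclic sweep, $\bd=\be_{j(t)}$.

\begin{algorithm}[DG-BRACKET]\label{alg:bracket}
Fix $\delta$ with $\delta^2\ge2\tau mn\zeta$, and replace update $t$ of Algorithm~\ref{alg:chord} by the following. If no update escapes, set $\bu^{k+1}=\bu^k$.
\begin{algorithmic}
\STATE Let $I$ be the open segment in which the line $\bx_{t-1}+\R\bd$ meets $B$
\IF{an end $\by$ of $I$ satisfies $W(\by)\le c_t$}
\STATE Escape: end the time step with $\bu^{k+1}=\by$
\ELSE
\STATE Draw $\by$ uniformly from $I$
\WHILE{$W(\by)\ge c_t$}
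\STATE Cut $I$ at $\by$, keep the part containing $\bx_{t-1}$, and draw a new $\by$ uniformly from it
\ENDWHILE
\STATE $\bx_t=\by$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bracket}
Theorem~\ref{thm:main} also holds for Algorithm~\ref{alg:bracket}. Conditionally on the past, the expected number of evaluations of $V$ in one update is at most
\begin{align*}
7+4\ln\frac{\delta(G+2\delta/\tau)}{\zeta}.
\end{align*}
\end{theorem}

\begin{proof}
Consider an update that does not escape. Both ends of the bracket $I$ always satisfy $W\ge c_t$, so $I$ contains the chord through $\bx_{t-1}$. Since $W(\bx_{t-1})\le c_t-\zeta$, this chord has length at least $2h'$, where $h'=\zeta/(G+2\delta/\tau)\le\delta$.

If $\bx_{t-1}$ divides $I$ into parts of lengths $p$ and $q$, a cut at a uniform point removes an expected length $(p^2+q^2)/(2(p+q))\ge|I|/4$. The initial length is at most $2\delta$. Hence the first $r$ draws are all rejected with probability at most $\min\{1,(3/4)^r\delta/h'\}$. Summing over $r\ge0$ bounds the expected number of draws by $5+4\ln(\delta/h')$. The ends of the initial bracket cost two more evaluations.

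Let $\Sigma$ be the part of the final bracket on which $W<c_t$. It is a union of chords and contains $\bx_{t-1}$. Fix the line of the update, and use arc length as a coordinate on it. The initial bracket $I_0$ and the escape test depend only on this line. Record as the history the rejected points $y_1,\dots,y_r$ and the brackets $I_0\supset\dots\supset I_r$. Under Lebesgue measure for the starting point $x$, the joint measure of $x$, the history and the accepted point $x'$ is
\begin{align*}
1_\Sigma(x)\,1_\Sigma(x')\,\dd x\,\dd x'\;\frac{\dd y_1\cdots\dd y_r}{|I_0|\cdots|I_r|}.
\end{align*}
This expression is symmetric in $x$ and $x'$, and uniform in $x'$ on $\Sigma$. So (P1) and (P2) hold, and Lemma~\ref{lem:escape} applies. An escape again lowers $V$ by at least $\delta^2/\tau-mn\zeta$, so the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\subsection{Sparsely connected unknowns}

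Let $V$ have dependency radius $R$ on a two-dimensional grid, and take $\Vs=0$. Changing one coordinate affects at most $N=(2R+1)^2$ partial derivatives, so we may take $J=2\sqrt NG$. For images it is natural to measure energy per pixel and to use root mean square norms. We therefore write
\begin{align*}
\Delta=n\bar\Delta,\qquad\delta=\sqrt n\,\bar\delta,\qquad\varepsilon=\sqrt n\,\bar\varepsilon .
\end{align*}
For $\bar\varepsilon\le G$ and $\bar\delta\bar\varepsilon\le\bar\Delta$, the number of sweeps in \eqref{eq:sweeps} becomes
\begin{align}
\mathcal{O}\bigg(\frac{N^2G^2\bar\Delta}{\bar\delta\,\bar\varepsilon^{\,3}}\ln\frac{2NG}{\bar\varepsilon}\bigg), \label{eq:pixel}
\end{align}
in which $n$ does not appear.

As an example, let $D\bu$ be the backward difference gradient with unit grid spacing, and consider
\begin{align*}
V(\bu)=\sum_{i,j}|u_{ij}-f_{ij}|+\alpha\sum_{i,j}\varphi\big(\|(D\bu)_{ij}\|\big),\qquad f_{ij}\in[0,1],\quad\alpha>0.
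\end{align*}
Here $\varphi\ge0$ is any $1$-Lipschitz function with $\varphi(0)=0$. This includes total variation, its smoothed versions up to an additive constant, and non-convex truncations such as $\varphi(s)=\min\{s,s_0\}$. We have $R=1$ and may take $G=1+(2+\sqrt2)\alpha$. Starting from the data gives $\bar\Delta\le\sqrt2\,\alpha$. Thus \eqref{eq:pixel} is uniform in both the image size and the smoothing parameter.

Theorems~\ref{thm:main}--\ref{thm:bracket} also cover the Euler's elastica denoising energies with unsmoothed total variation in \cite[Section 4.4]{RLS}, since these are coercive and locally Lipschitz. Each summand involves a $3\times3$ patch, so $N\le25$. The constants $G$ and $J$ then depend on the sublevel set.

\rem For energies assembled from local terms, evaluating $V$ along a coordinate line takes a bounded amount of work. By Theorem~\ref{thm:bracket}, a sweep then costs as much as logarithmically many full evaluations of $V$. The bound of \cite{KS} is $\mathcal{O}(n\operatorname{Lip}(V)^2\Delta\,\delta^{-1}\varepsilon^{-3})$ full evaluations. In the example above, $\operatorname{Lip}(V)^2$ is of order $n$, so that bound is of order $n\bar\Delta\,\bar\delta^{-1}\bar\varepsilon^{-3}$. Our bound is smaller by a factor $n$, up to logarithms. The gain comes from sparsity, which \cite{KS} does not assume.

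\subsection{Densely connected unknowns}

When $N=n$, the estimate \eqref{eq:sweeps} is polynomial in $n$, but its dependence on $n$ is worse than that of \cite{KS}. For such problems, random directions close the gap up to logarithms.

\begin{theorem}\label{thm:dense}
Suppose that $\|\nabla V\|\le G$ at the points of differentiability in $U$. In Algorithm~\ref{alg:bracket}, keep the first sweep of each time step, and use independent uniform directions on the unit sphere for $t>n$. For a positive integer $k\ge8\tau\Delta/\delta^2$, with probability at least $1-e^{-k/8}$,
\begin{align*}
\min_{0\le l<k}g_\delta(\bu^l)\le\frac{4\delta}\tau+60\,G\sqrt{\frac\Lambda m}.
\end{align*}
\end{theorem}

\begin{proof}
Call the right side $\varepsilon$. As in Theorem~\ref{thm:main}, it suffices to show that $g_\delta(\bu)>\varepsilon$ implies $\Prob(A)\le\frac12$. Properties (P1) and (P2) hold for each direction and are preserved by averaging over directions, so Lemma~\ref{lem:reverse} applies.

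Choose $\bv$ as in Lemma~\ref{lem:escape}. Since $2\delta/\tau\le\varepsilon/2$ and $\varepsilon<G$, almost everywhere in $B$ we have
\begin{align*}
\langle\bv,\nabla W\rangle\ge a:=\varepsilon/2,\qquad\|\nabla W\|\le\Gamma:=3G/2 .
\end{align*}
Put $\mu=a/(6n\Gamma^2)$ and
\begin{align*}
Z(\bx,\bd)=n\langle\bv,\bd\rangle\langle\nabla W(\bx),\bd\rangle,\qquad Y=Z-\mu Z^2,\qquad S=\sum_{t=n+1}^{mn}Y(\bx_t,\bd_t),
\end{align*}
where $\bd_t$ is the direction of update $t$. The set $\Sigma_t$ determines $\bd_t$ up to sign, and $Z$ is even in $\bd$. Since $\mu|Z|\le\frac12$, we have $e^{\mu Y}\le1+\mu Z$ and $|Y|\le\frac32|Z|$.

As in \eqref{eq:mean}, the mean of $Z(\cdot,\bd)$ over $\Sigma$ is zero. Thus $f_t=e^{\mu Y(\bx',\bd)}$ satisfies \eqref{eq:norm}, and \eqref{eq:forward} gives $\Prob(A,\ S>2/\mu)\le e^{-2}<\frac14$.

Now fix a point of differentiability $\bx\in B$ and average over a uniform $\bd$. We have $\E Z\ge a$. For integers $p\ge1$, the Cauchy--Schwarz inequality gives
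\begin{align*}
\E|Z|^p\le(n\Gamma)^p\,\E d_1^{2p}\le(2p-1)!!\,\Gamma^p\le\tfrac12(2\Gamma)^pp!.
\end{align*}
Hence $\E Y\ge a-3\mu\Gamma^2\ge a/2$ and $\E|Y|^p\le\frac12(3\Gamma)^pp!$. For $\lambda=a/(36\Gamma^2)$ we have $3\lambda\Gamma\le\frac12$, and the exponential series yields
\begin{align*}
\E e^{-\lambda Y}\le1-\lambda a/2+9\lambda^2\Gamma^2\le e^{-\lambda a/4}.
\end{align*}
The law of the direction under $K_t(\bx;\cdot)$ is dominated by the uniform law. So $f_t=e^{\lambda a/4-\lambda Y(\bx,\bd)}$ also satisfies \eqref{eq:norm}. Since $2\lambda/\mu=n/3$ and $\lambda a/4=\varepsilon^2/(1296G^2)$, inequality \eqref{eq:backward} gives
\begin{align*}
\Prob(A,\ S\le2/\mu)\le\frac14\exp\Big(n\Lambda+\frac n3-\frac{(m-1)n\,\varepsilon^2}{1296\,G^2}\Big)\le\frac14 .
\end{align*}
The last step uses $(m-1)\varepsilon^2\ge1800G^2\Lambda$ and $\Lambda\ge\ln4$. Adding the two probabilities gives $\Prob(A)\le\frac12$.
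\end{proof}

\rem The evaluation count in Theorem~\ref{thm:bracket} holds here with the same proof. For a target with $\varepsilon\le G$ and $\delta\varepsilon\le\Delta$, take $\tau=8\delta/\varepsilon$ and $\zeta=\delta^2/(2\tau mn)$. Then $m=\mathcal{O}(G^2\varepsilon^{-2}\ln(2G/\varepsilon))$ suffices, and the expected number of function evaluations is
\begin{align*}
\mathcal{O}\bigg(\frac{nG^2\Delta}{\delta\varepsilon^3}\ln\frac{2G}\varepsilon\,\ln\frac{2nG}\varepsilon\bigg).
\end{align*}
Up to the two logarithms this is the bound of \cite{KS}, attained by a scheme whose energy never increases. Their method tolerates noisy evaluations, which we have not considered.

\section{Conclusion}\label{sec:end}

The convergence estimate of \cite{RLS} extends from Lipschitz continuous gradients to all coercive, locally Lipschitz energies, once each coordinate stops at a random point of its chord. The cyclic order, the monotone energy and the benefit of a small dependency radius are retained, and finitely many function values replace the exact scalar solves. Proposition~\ref{prop:stall} shows that no such extension holds for the unmodified scheme.

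Three questions remain. We have no lower bound matching \eqref{eq:sweeps}, and in particular do not know whether the factor $N$ is needed for cyclic sweeps. The level $c_t$ is shared by all coordinates, so a parallel version like that of \cite{RLS} would require a separate argument. Finally, the constants have not been optimized, and the scheme has not been tested numerically.

\end{document}
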